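\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage{tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PSPACE}{\ensuremath{\mathsf{PSPACE}}}

\title{Reachable Assignments under Dichotomous Preferences:\\ Hardness with One Cycle and Two Long Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents on a communication graph hold one item each, and two adjacent agents may exchange their items if each accepts the item of the other.
Ito et al.\ showed that reachability between two assignments is decidable in polynomial time on trees and \PSPACE-complete on complete graphs, and they asked about other graphs.
We prove that the problem is already \PSPACE-complete when the graph consists of a fixed $14$-vertex graph with a single cycle and two pendant paths.
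The second path is needed: we give a polynomial-time algorithm for every fixed graph with a tree attached at one vertex.
We also prove \PSPACE-completeness on paths with three extra edges.
In both hard classes, a reachable assignment may require $2^{\Omega(n)}$ exchanges, where $n$ is the number of agents.
\end{abstract}

\section{Introduction}

\subsection{Our Contributions}

We study a problem introduced by Ito, Kakimura, Kamiyama, Kobayashi, Nozaki, Okamoto, and Ozeki~\cite{Ito}.
There are $n$ agents and $n$ items, and each agent finds each item either acceptable or unacceptable.
The agents are the vertices of a communication graph $G$.
Two neighbors in $G$ may exchange their items, provided that both end up with an acceptable one.
Given two assignments, we ask whether such exchanges lead from the first to the second.

Ito et al.\ solved this problem in polynomial time on trees and proved it \PSPACE-complete on complete graphs.
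They left all other graphs open.
One might hope that their algorithm extends to graphs with few cycles, or at least to graphs with both few cycles and few leaves.
We show that it extends to neither, unless $\mathsf{P}=\PSPACE$.
\begin{enumerate}
\item There is a $14$-vertex graph $F$ with exactly one cycle such that the problem is \PSPACE-complete on the graphs obtained from $F$ by attaching two pendant paths (Theorem~\ref{thm:two}).
\item The problem is \PSPACE-complete on $6$-cycles with pendant paths at five vertices, and on graphs of maximum degree three obtained from a path by adding three edges (Theorem~\ref{thm:three}).
\item Each of these classes contains yes-instances that require $2^{\Omega(n)}$ exchanges (Theorem~\ref{thm:long}).
\item If $G$ consists of a graph with at most $k$ vertices and a tree that share one vertex, then the problem can be solved in $n^{O(k)}$ time (Theorem~\ref{thm:algo}).
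\end{enumerate}
See Figure~\ref{fig:graphs}.
The graphs of the first result are outerplanar, have pathwidth two, become trees when one edge is deleted, and are all subdivisions of one graph.
Among fixed graphs with pendant paths, that result is optimal in the number of cycles and in the number of paths: the case of no cycle is solved in~\cite{Ito}, and the case of one path is solved by the fourth result.

\begin{figure}[t]
\centering
\begin{tikzpicture}[v/.style={circle,fill,inner sep=1.4pt},every label/.style={font=\small}]
\node[v,label=below:$q$] (q) at (0,0) {};
\node[v,label=above left:$p_L$] (l) at (-1,0) {};
\node[v,label=above right:$p_R$] (r) at (1,0) {};
\node[v,label=below:$h$] (h) at (0,1) {};
\draw (q)--(l)--(h)--(r)--(q);
\draw[dashed] (l)--(-3,0) node[v,label=below:$L$] {};
\draw[dashed] (r)--(3,0) node[v,label=below:$R$] {};
\foreach \x in {-1.25,-0.75,-0.25,0.25,0.75,1.25} \draw (h)--(\x,1.8) node[v] {};
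\foreach \x in {-1.5,-1,-0.5} \draw (l)--(\x,-0.8) node[v] {};
\draw (r)--(1,-0.8) node[v] {};
\begin{scope}[xshift=4.6cm]
\node[v] (o) at (0,0) {};
\node[v,label=below:$p_L$] (a) at (1.2,0) {};
\node[v,label=below:$q$] (b) at (1.8,0) {};
\node[v,label=below:$p_R$] (c) at (2.4,0) {};
\node[v,label=below:$h_1$] (d) at (4.1,0) {};
\node[v,label=below:$h_2$] (e) at (4.7,0) {};
\node[v,label=below:$h_3$] (f) at (6.4,0) {};
\draw (a)--(b)--(c) (d)--(e);
\draw[dashed] (o)--(a) (c)--(d) (e)--(f);
\draw (c) to[bend left=40] (d);
\draw (e) to[bend left=40] (f);
\draw (a) to[bend left=70] (f);
\end{scope}
\end{tikzpicture}
\caption{The graph $F$ with two pendant paths (left), and a path with three extra edges (right). Dashed segments are long paths.}
\label{fig:graphs}
\end{figure}

In our reductions, the communication graph reveals nothing but a few path lengths.
The input is encoded by how deep each item can travel into each pendant path.
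A pendant path bounds the number of its shallow items from above, but never from below.
We obtain lower bounds from other paths, which must store the remaining items.
For the two kinds of bounds to match, only some of the items may be redistributed at a time, and the cycle acts as a switch that enforces this.

\subsection{Backgrounds}

Exchanges along a social network were introduced by Gourv\`es, Lesca, and Wilczynski~\cite{GLW} for strict preferences.
In their model, reachability of an assignment is polynomial-time solvable on trees~\cite{GLW} and cycles~\cite{MB}, and $\mathsf{NP}$-complete on complete graphs~\cite{MB}.
For preferences with ties, Huang and Xiao~\cite{HX} showed that it is $\mathsf{NP}$-hard on paths to decide whether a given agent can obtain a given item.
These models contain irreversible exchanges, whereas all exchanges in the present model are reversible.

The closest work is that of Ito et al.~\cite{Ito}.
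To our knowledge, no published result for their model goes beyond trees and complete graphs.
Their hardness proof identifies the problem on complete graphs with perfect matching reconfiguration~\cite{Bonamy}.
It allows the acceptability relation to be sparse, but it keeps the communication graph dense.
We do not use that reduction.
We do use their sufficient condition for reachability on trees, in the hardness proofs as well as in the algorithm.

Several other reconfiguration problems are known to be hard on sparse graphs.
Wrochna~\cite{Wrochna} proved \PSPACE-completeness results for bounded bandwidth, and Banerjee and Hoang~\cite{BH} recently proved that token sliding is \PSPACE-complete at treewidth two.
Bil\`o, Leucci, and Martinelli~\cite{BLM} proved \PSPACE-completeness on planar cubic graphs for token swapping in which only certain pairs of colors may be swapped.
In these constructions, the number of vertices of degree at least three grows with the input.
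In our first construction, there are three such vertices.

We reduce from the nondeterministic constraint logic of Hearn and Demaine~\cite{HD}.
The normal form in Section~\ref{sec:ordered} is in the spirit of the track layouts of subdivisions by Dujmovi\'c and Wood~\cite{DW}.
The observation that an edge may harmlessly point to neither of its ends appears in Viglietta's asynchronous constraint logic~\cite{Viglietta}.

\section{Preliminaries}

We follow the notation of~\cite{Ito}.
Let $N$ be a set of agents, $M$ a set of items with $|M|=|N|=n$, and $G$ a graph on $N$.
The set of agents who accept an item $j$ is $N_j$, and $N_X=\bigcup_{j\in X}N_j$ for $X\subseteq M$.
An \emph{assignment} is a bijection $c\colon N\to M$ with $i\in N_{c(i)}$ for every $i\in N$.
An \emph{exchange} passes from one assignment to another by swapping the items at the two ends of an edge of $G$.
An instance also specifies assignments $a$ and $b$, and it is a yes-instance if $b$ is \emph{reachable} from $a$ by a sequence of exchanges.
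The problem belongs to \PSPACE\ by Savitch's theorem.

A nonempty set $X\subseteq M$ is \emph{stable} if $|N_X|=|X|$, and it is \emph{proper} if $X\ne M$.

\begin{theorem}[{Ito et al.~\cite[Theorems 1 and 2]{Ito}}]\label{thm:tree}
Let $G$ be a tree.
\begin{enumerate}[(a)]
\item If every $G[N_j]$ is connected and there is no proper stable set, then any two assignments are reachable from each other.
\item In any case, reachability can be decided in polynomial time.
\end{enumerate}
\end{theorem}

The next lemma lets us transfer instances to larger graphs.

\begin{lemma}\label{lem:minor}
Suppose that $G$ is obtained from $G'$ by deleting a vertex or contracting an edge.
Every instance on $G$ can be converted in polynomial time into an instance on $G'$ that has the same answer and requires at least as many exchanges.
\end{lemma}
\begin{proof}
A deleted vertex receives a new item that nobody else accepts, and it accepts nothing else.

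Suppose that an edge $\{v_1,v_2\}$ is contracted to $v$.
Let $v_1$ and $v_2$ accept the items that $v$ accepts, together with a new item that nobody else accepts.
One of them always holds the new item, and forgetting that item yields an assignment on $G$.
Each assignment on $G$ has two preimages, which differ by the exchange along $\{v_1,v_2\}$.
Every other exchange on $G'$ projects to an exchange on $G$.
Conversely, each exchange on $G$ can be performed from one of the two preimages.
\end{proof}

A \emph{constraint graph} is a loopless graph $K$ with two kinds of vertices.
An \emph{OR vertex} has degree two or three.
An \emph{AND vertex} has degree three; one of its edges is designated as \emph{heavy} at this vertex and the other two as \emph{light}.
A set of edges \emph{satisfies} an OR vertex if it contains an incident edge, and it satisfies an AND vertex if it contains the heavy edge or both light edges.
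Enlarging the set preserves satisfaction.
An orientation of $K$ is \emph{legal} if each vertex is satisfied by its incoming edges.
A \emph{flip} passes between two legal orientations that differ in one edge.

\begin{theorem}[Hearn and Demaine~\cite{HD}]\label{thm:ncl}
Given a cubic constraint graph and two legal orientations, it is \PSPACE-complete to decide whether they are connected by flips.
\end{theorem}

\section{Switch Graphs: Tools}

This section develops the three tools shared by our reductions: a switch made of a $4$-cycle, a normal form for constraint graphs, and an encoding of that normal form in two paths.

\subsection{The Switch}

A \emph{switch graph} consists of a $4$-cycle $(h,p_L,q,p_R)$ and disjoint paths called \emph{legs}.
The first agent of each leg is joined to exactly one of $p_L$, $h$, and $p_R$.
Accordingly, the leg is called a \emph{left}, \emph{middle}, or \emph{right} leg.

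A \emph{leg system} is a switch graph together with a set $J$ of items, as many as there are agents on the legs.
Each item has a \emph{depth} in each leg.
An item of depth $i\ge0$ is accepted by exactly the first $i$ agents of that leg.
A set $X\subseteq J$ \emph{fits} a leg if it can be assigned bijectively to the agents of the leg.
By sorting $X$ by depth, we see that $X$ fits a leg with $\ell$ agents if and only if $|X|=\ell$ and
\begin{equation}\label{eq:fit}
\text{at most $i$ items of $X$ have depth at most $i$, for each $i\in\{0,1,\dots,\ell\}$.}
\end{equation}

A \emph{distribution} partitions $J$ among the legs so that each part fits its leg.
A \emph{left move} passes between any two distributions that agree on every right leg.
A \emph{right move} passes between any two distributions that agree on every left leg.
Thus, a move may relocate many items, but it cannot carry an item between a left leg and a right leg.

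\begin{lemma}\label{lem:switch}
Given a leg system and distributions $D$ and $D'$, we can construct in polynomial time an instance on its switch graph that is a yes-instance if and only if $D$ and $D'$ are connected by moves.
If $\ell$ exchanges suffice, then at most $\ell$ moves suffice.
\end{lemma}
\begin{proof}
On the cycle, let the items of $J$ be accepted by $h$, $p_L$, and $p_R$, but not by $q$.
Add four items $s,d,g_L,g_R$ with
\[
N_s=N,\qquad N_d=\{h,p_L,p_R\},\qquad N_{g_L}=\{p_L,q\},\qquad N_{g_R}=\{p_R,q\}.
\]
An assignment is \emph{at rest} if $q$ holds $s$.
In this case, $p_L$ holds $g_L$, $p_R$ holds $g_R$, and $h$ holds $d$.
Hence, the legs hold $J$, and the assignment induces a distribution.
Let $a$ and $b$ be assignments at rest that induce $D$ and $D'$.

Take a sequence of exchanges from $a$ to $b$, and consider two successive occurrences of assignments at rest.
If they are one exchange apart, then this exchange is inside a leg, and the distribution does not change.
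Otherwise, $q$ holds $g_L$ or $g_R$ in each assignment between them.
It holds the same one throughout, because no neighbor of $q$ accepts both.
If $q$ holds $g_L$, then $g_R$ stays at $p_R$, and so every right leg keeps its set of items.
Thus, the two distributions differ by a left move.
The case of $g_R$ gives a right move.
This proves the ``only if'' part and the bound on the number of moves.

For the converse, let $c$ and $c'$ be assignments at rest whose distributions are equal or differ by a move, say a left move.
Starting from $c$, exchange along $\{q,p_L\}$.
Let $T$ be the tree induced by $h$, $p_L$, and the left and middle legs.
It now holds $s$, $d$, and some items of $J$, and each of them is accepted by a subtree of $T$.
Let $X$ be a nonempty proper subset of these items.
If $s\in X$, then all agents of $T$ belong to $N_X$.
Otherwise, $N_X$ contains $h$, $p_L$, and the at least $|X|-1$ leg agents who hold $X\cap J$.
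In both cases, $X$ is not stable in the instance restricted to $T$.

By Theorem~\ref{thm:tree}(a), we can arrange the left and middle legs as in $c'$, ending with $s$ at $p_L$ and $d$ at $h$.
We then exchange along $\{q,p_L\}$ again.
The result differs from $c'$ only in the order of items within right legs, and the symmetric procedure corrects this.
\end{proof}

\subsection{Ordered Constraint Graphs}\label{sec:ordered}

A constraint graph is \emph{ordered} if it is bipartite with linearly ordered sides $V_L$ and $V_R$, and its edge set is partitioned into three matchings $E_1,E_2,E_3$ with the following property: for each $t$, sorting $E_t$ by the ends in $V_L$ gives the same order as sorting it by the ends in $V_R$.
We denote this order on $E_t$ by $\le$.

\begin{lemma}\label{lem:ordered}
Let $K$ be a constraint graph with edges $e_1,e_2,\dots$, numbered so that the numbers of any two edges with a common end differ by at most $w$.
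In polynomial time, we can construct an ordered constraint graph $K'$ with $O(w|V(K)|)$ edges and map legal orientations of $K$ to legal orientations of $K'$ so that the following holds.
Two orientations are connected by flips if and only if their images are, and the images require at least as many flips.
\end{lemma}
\begin{proof}
First, we show that it is harmless to subdivide an edge $e=\{u,v\}$ by an OR vertex $o$.
The two halves inherit the roles of $e$ at $u$ and $v$, and we map an orientation by directing both halves like $e$.
A flip that turns $e$ toward $u$ is simulated by flipping $\{o,v\}$ and then $\{u,o\}$.
Conversely, given a legal orientation of the subdivision, direct $e$ toward $u$ exactly when $\{u,o\}$ points to $u$.
If $\{o,v\}$ points to $v$, then $\{u,o\}$ points to $o$, and so $e$ points to $v$.
Hence, the resulting orientation of $K$ is legal, and each flip in the subdivision changes it by at most one flip.

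It remains to find an ordered subdivision.
Give $e_k$ the \emph{index} $2k$ at one end and $2k+1$ at the other.
For each vertex $v$, let $I_v$ be the interval of integers from the smallest to the largest index at $v$, and create a path on the vertices $(v,i)$ with $i\in I_v$, in their natural order.
If $e_k$ has index $2k$ at $u$ and index $2k+1$ at $v$, add the \emph{link} $\{(u,2k),(v,2k+1)\}$.
Identify each $v$ with $(v,i)$, where $i$ is the second smallest index at $v$.
All other vertices have degree two, and the resulting graph $K'$ is a subdivision of $K$.
The size bound follows from $|I_v|\le 2w+2$.

Put $(v,i)$ in $V_L$ if $i$ is even and in $V_R$ otherwise.
Order each side by $i$, breaking ties by a fixed order of $V(K)$.
Let $E_1$ and $E_2$ consist of the edges $\{(v,i),(v,i+1)\}$ with $i$ even and $i$ odd, respectively, and let $E_3$ consist of the links.
These are matchings.
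The first two have the required property because $(v,i)\mapsto(v,i+1)$ preserves the order.
The links are sorted by $k$ on both sides.
\end{proof}

\subsection{Encoding by Depths}\label{sec:depth}

Let $K$ be an ordered constraint graph with $m$ edges, and let $L$ and $R$ be two legs with $m$ agents each.
For $S\in\{L,R\}$ and $v\in V_S$, let $\sigma(v)$ be the sum of the degrees of the vertices preceding $v$ in $V_S$.

Each edge $e$ has a \emph{short} item $x_e$ and a \emph{long} item $y_e$.
If $v$ is the end of $e$ in $V_S$, then the depth of these items in the leg $S$ is $\sigma(v)$ plus the following \emph{local depth}.
The two light edges at an AND vertex are ordered arbitrarily.
\begin{center}
\begin{tabular}{l|cc}
role of $e$ at $v$ & $x_e$ & $y_e$\\ \hline
any edge at an OR vertex & $\deg(v)-1$ & $\deg(v)$\\
heavy edge at an AND vertex & $1$ & $3$\\
first light edge at an AND vertex & $1$ & $2$\\
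second light edge at an AND vertex & $2$ & $3$
\end{tabular}
\end{center}
In Section~\ref{sec:three}, each edge will have a second short item with the same depths as $x_e$.
The next lemma covers that case as well.

\begin{lemma}\label{lem:depth}
Let $S\in\{L,R\}$, and let $X$ be a set of short and long items that contains $n_e$ items of each edge $e$.
\begin{enumerate}[(a)]
\item If $X$ fits $S$, then $\sum(n_e-1)\le0$ for every $v\in V_S$, where the sum is over the edges whose end in $V_S$ is $v$ or precedes $v$.
\item Suppose that $n_e=1$ for all $e$. Then $X$ fits $S$ if and only if $\{e\mid y_e\in X\}$ satisfies every vertex of $V_S$.
\end{enumerate}
\end{lemma}
\begin{proof}
All local depths at $v$ lie between $1$ and $\deg(v)$.
The sum in (a) has $\sigma(v)+\deg(v)$ terms, and the items that it counts have depth at most $\sigma(v)+\deg(v)$.
Thus, (a) follows from~\eqref{eq:fit}.

In (b), exactly $\sigma(v)$ items of $X$ have depth at most $\sigma(v)$.
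Hence, \eqref{eq:fit} says that, at every $v$, the sorted local depths of the chosen items are at least $1,2,\dots,\deg(v)$, respectively.
At an OR vertex, this holds exactly when some item is long.
At an AND vertex, it always holds if the item of the heavy edge is long.
If that item is short, then the other two local depths must be $2$ and $3$, which means that both are long.
\end{proof}

\section{Two Pendant Paths: \PSPACE-Completeness}\label{sec:two}

Let $F$ be the graph obtained from the $4$-cycle $(h,p_L,q,p_R)$ by attaching six leaves to $h$, three leaves to $p_L$, and one leaf to $p_R$.

\begin{theorem}\label{thm:two}
Reachability is \PSPACE-complete on the graphs obtained from $F$ by attaching one pendant path to $p_L$ and one to $p_R$.
\end{theorem}

Let $K$ be an ordered constraint graph with $m$ edges.
We build a leg system with the left leg $L$, the right leg $R$, and the items $x_e,y_e$ of Section~\ref{sec:depth}, which we call \emph{edge items}.
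The ten leaves of $F$ are legs with one agent each.
They are the middle legs $u_t,u'_t$ and the left legs $w_t$ for $t\in\{1,2,3\}$, and the right leg $w_0$.
The remaining items and acceptabilities are as follows.
\begin{itemize}
\item For $e\in E_t$, the items $x_e$ and $y_e$ are also accepted by $u_t$.
\item An item $z$ is accepted by all agents of $L$ and by all $u_t$ and $u'_t$.
\item For each $t\in\{1,2,3\}$, there are three \emph{plugs}: $\alpha_t$ is accepted by $u_t$ and $w_t$, $\beta_t$ by $w_t$ and $u'_t$, and $\gamma_t$ by $u'_t$ and $w_0$.
\end{itemize}
All other depths are zero.
There are $2m+10$ items, as required.

In a distribution, the nine plugs occupy nine of the ten leaves of $F$.
We call the remaining leaf \emph{free}.
It is some $u_t$ or $u'_t$, because $w_0,\dots,w_3$ accept only plugs.

\begin{lemma}\label{lem:plug}
If $t\ne t'$, then no move changes the free leaf from $u_t$ to $u_{t'}$.
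\end{lemma}
\begin{proof}
Regard each plug as an edge joining the two agents who accept it.
These edges form a tree, namely the union of the three paths $(w_0,u'_t,w_t,u_t)$.
By induction on the distance from the free leaf in this tree, every plug is held by its end farther from the free leaf.
Thus, if $u_t$ is free, then $w_0$ holds $\gamma_t$ and $w_t$ holds $\alpha_t$.
If $u_{t'}$ is free, then $w_0$ holds $\gamma_{t'}$ and $w_t$ holds $\beta_t$.
The two distributions therefore differ both on a right leg and on a left leg.
\end{proof}

A distribution is \emph{clean} if its free leaf is some $u'_t$.
This leaf then holds $z$, and all edge items are on $L$ and $R$.
A clean distribution \emph{represents} an orientation $O$ of $K$ if, whenever an edge $e$ points to $V_S$, the item $y_e$ is on $S$ and $x_e$ is on the other of $L$ and $R$.

By Lemma~\ref{lem:depth}(b), an orientation is represented if and only if it is legal.
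It then has three representations, one for each choice of $u'_t$.
In all three, $w_1,w_2,w_3$ hold $\beta_1,\beta_2,\beta_3$, respectively, so any two of them differ by a right move.

\begin{lemma}\label{lem:two}
Let $D$ and $D'$ represent legal orientations $O$ and $O'$.
Then $D$ and $D'$ are connected by moves if and only if $O$ and $O'$ are connected by flips.
If $\ell$ moves suffice, then at most $m\ell$ flips suffice.
\end{lemma}
\begin{proof}
We first simulate a flip of an edge $e\in E_t$.
Start from the representation in which $u'_t$ is free, and let $j$ and $j'$ be the items of $e$ on $L$ and $R$, respectively.
Perform three moves.
\begin{enumerate}
\item By a left move, send $z$ to $L$, $j$ to $u_t$, $\alpha_t$ to $w_t$, and $\beta_t$ to $u'_t$.
\item By a right move, send $j$ to $R$ and $j'$ to $u_t$.
\item By a left move, send $j'$ to $L$, $\alpha_t$ to $u_t$, $\beta_t$ to $w_t$, and $z$ to $u'_t$.
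\end{enumerate}
The first move is valid because all agents of $L$ accept $z$.
The other two are valid by Lemma~\ref{lem:depth}(b), because the orientation after the flip is legal.
The final distribution represents that orientation.

Conversely, take a sequence of moves from $D$ to $D'$.
Let $D_1$ and $D_2$ be two successive occurrences of clean distributions, and suppose that $D_1$ represents a legal orientation $O_1$.
By induction, it suffices to show that $D_2$ represents an orientation within $m$ flips of $O_1$.

By Lemma~\ref{lem:plug}, there is an index $t$ such that $u_t$ is free in all distributions strictly between $D_1$ and $D_2$.
In these distributions, an edge item outside $L$ and $R$ must be at $u_t$, and so it belongs to an edge of $E_t$.
Since no single move carries an item between $L$ and $R$, every item of an edge outside $E_t$ is on the same leg in $D_1$ and $D_2$.

Let $n_e$ be the number of items of $e$ on $L$ in $D_2$.
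Then $R$ holds $2-n_e$ of them, and $n_e=1$ for $e\notin E_t$.
Fix $f\in E_t$, and apply Lemma~\ref{lem:depth}(a) to $L$ and $R$ at the two ends of $f$.
Since both sides induce the same order on $E_t$, we obtain
\[
\sum_{e\in E_t,\ e\le f}(n_e-1)\le0
\qquad\text{and}\qquad
\sum_{e\in E_t,\ e\le f}(1-n_e)\le0.
\]
These sums vanish for every $f$, and hence $n_e=1$ for all $e$.
Therefore, $D_2$ represents a legal orientation $O_2$, which differs from $O_1$ only on edges of $E_t$.
Reverse these edges one at a time.
Since $E_t$ is a matching, the incoming edges at each vertex are always those of $O_1$ or those of $O_2$.
Thus, every reversal is a flip.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Take an instance of the problem in Theorem~\ref{thm:ncl}, number its edges arbitrarily, and make it ordered by Lemma~\ref{lem:ordered}.
Lemmas~\ref{lem:two} and~\ref{lem:switch} then give an equivalent instance on $F$ with two pendant paths.
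All steps take polynomial time.
\end{proof}

By Lemma~\ref{lem:minor}, we may add a vertex adjacent to the last agents of $L$ and $R$.
The result is the graph $F+\{p_L,p_R\}$ with its new edge subdivided.

\begin{corollary}
There are a $14$-vertex graph and an edge of it such that reachability is \PSPACE-complete on the graphs obtained by subdividing only this edge.
\end{corollary}

\section{Paths with Three Extra Edges: \PSPACE-Completeness}\label{sec:three}

We now replace the ten leaves of $F$ by three long legs.

\begin{theorem}\label{thm:three}
Reachability is \PSPACE-complete on each of the following classes:
\begin{enumerate}[(a)]
\item the graphs obtained from a $6$-cycle by attaching one pendant path to each of five vertices;
\item the graphs of maximum degree three obtained from a path by adding three edges.
\end{enumerate}
\end{theorem}

Let $K$ be an ordered constraint graph with $m$ edges.
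All constraint graphs to which we apply the construction have a vertex of degree three, so no $E_t$ is empty.
Our leg system has the left leg $L$, the right leg $R$, and a middle leg $A_t$ with $|E_t|$ agents for each $t\in\{1,2,3\}$.
Each edge $e$ has two short items $x_e,x'_e$ and one long item $y_e$, whose depths in $L$ and $R$ are as in Section~\ref{sec:depth}.
If $e$ is the $i$th edge of $E_t$, then these three items have depth $i$ in $A_t$ and depth zero in the other middle legs.
Any set consisting of one item of each edge of $E_t$ fits $A_t$.

A distribution is \emph{balanced} if each of $L$ and $R$ holds exactly one item of every edge.

\begin{lemma}\label{lem:balanced}
A move from a balanced distribution leads to a balanced distribution.
\end{lemma}
\begin{proof}
By symmetry, consider a left move.
Afterward, $R$ still holds one item of each edge.
If $L$ holds $n_e$ items of $e\in E_t$, then $A_t$ holds $2-n_e$ of them.
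Applying~\eqref{eq:fit} to $A_t$ gives
\begin{equation}\label{eq:prefix}
\sum_{e\in E_t,\ e\le f}(n_e-1)\ge0\qquad\text{for every } f\in E_t.
\end{equation}
Apply Lemma~\ref{lem:depth}(a) to $L$ at the end of $f$ in $V_L$.
The nonpositive sum in that lemma splits into three sums over initial segments of $E_1$, $E_2$, and $E_3$.
Each is nonnegative by~\eqref{eq:prefix}, so each is zero.
One of them is the sum ending at $f$.
Thus, \eqref{eq:prefix} always holds with equality, and $n_e=1$ for all $e$.
\end{proof}

For a legal orientation $O$, define $D(O)$ as follows.
For $e\in E_t$, the legs $(L,A_t,R)$ receive $(y_e,x_e,x'_e)$ if $e$ points to $V_L$, and $(x_e,x'_e,y_e)$ if $e$ points to $V_R$.
This is a balanced distribution by Lemma~\ref{lem:depth}(b).

\begin{lemma}\label{lem:three}
Legal orientations $O$ and $O'$ are connected by flips if and only if $D(O)$ and $D(O')$ are connected by moves.
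If $\ell$ moves suffice, then at most $m\ell$ flips suffice.
\end{lemma}
\begin{proof}
A flip that turns $e$ toward $V_R$ is simulated by a left move that swaps $y_e$ with $x_e$, followed by a right move that swaps $y_e$ with $x'_e$.
Both are valid by Lemma~\ref{lem:depth}(b).
The opposite flip is simulated by reversing these moves.

Conversely, take a sequence of moves from $D(O)$ to $D(O')$.
By Lemma~\ref{lem:balanced}, all its distributions are balanced.
For such a distribution and $S\in\{L,R\}$, let $Y_S$ be the set of edges whose long item is on $S$.
The sets $Y_L$ and $Y_R$ are disjoint, and $Y_S$ satisfies every vertex of $V_S$ by Lemma~\ref{lem:depth}(b).
Hence, we obtain a legal orientation by directing $Y_R$ toward $V_R$ and all other edges toward $V_L$.
At the two ends of the sequence, this gives $O$ and $O'$.

A left move does not change this orientation.
A right move keeps $Y_L$ and replaces $Y_R$ by some $Y'_R$.
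To follow it, first reverse the edges of $Y'_R\setminus Y_R$, and then those of $Y_R\setminus Y'_R$.
At every stage, all of $Y_L$ points to $V_L$, and all of $Y_R$ or all of $Y'_R$ points to $V_R$.
Thus, these at most $m$ reversals are flips.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Theorem~\ref{thm:ncl} and Lemmas~\ref{lem:ordered}, \ref{lem:three}, and~\ref{lem:switch} give \PSPACE-hardness on the switch graphs with legs $L,R,A_1,A_2,A_3$.
Each of them is obtained by two contractions from the $6$-cycle $(p_L,q,p_R,h_1,h_2,h_3)$ with $L$ attached to $p_L$, $R$ to $p_R$, and $A_t$ to $h_t$.
Hence, (a) follows from Lemma~\ref{lem:minor}.

For (b), use Lemma~\ref{lem:minor} to add a vertex $o$ adjacent to the last agents of $R$ and $A_1$, and a vertex $o'$ adjacent to the last agents of $A_2$ and $A_3$.
The maximum degree is three.
Traversing each leg in the appropriate direction, we obtain the Hamiltonian path
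\[
L,\ p_L,\ q,\ p_R,\ R,\ o,\ A_1,\ h_1,\ h_2,\ A_2,\ o',\ A_3,\ h_3.
\]
The only edges outside it are $\{p_R,h_1\}$, $\{h_2,h_3\}$, and $\{h_3,p_L\}$.
\end{proof}

\section{Shortest Sequences: An Exponential Lower Bound}

The same constructions give an unconditional lower bound on the number of exchanges.

\begin{theorem}\label{thm:long}
Each class in Theorems~\ref{thm:two} and~\ref{thm:three} contains, for infinitely many $n$, a yes-instance with $n$ agents that requires $2^{\Omega(n)}$ exchanges.
\end{theorem}

To keep the exponent linear, we need constraint graphs for which $w$ in Lemma~\ref{lem:ordered} is a constant.
We obtain them from the classical Chinese rings puzzle (see~\cite[Section 7.2.1.1]{Knuth}), using the usual translation of formulas into constraint logic~\cite{HD}.

\begin{lemma}\label{lem:rings}
For every $k\ge3$, there is a constraint graph with $\Theta(k)$ vertices and an edge numbering with $w=O(1)$ in which two legal orientations are connected by flips but require at least $2^k-1$ of them.
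\end{lemma}
\begin{proof}
The puzzle has bits $\xi_1,\dots,\xi_k$.
The bit $\xi_1$ can always be changed.
For $i\ge2$, the bit $\xi_i$ can be changed exactly when $\xi_{i-1}=1$ and $\xi_1=\dots=\xi_{i-2}=0$.
The states form a path of length $2^k-1$ from $(0,\dots,0)$ to $(0,\dots,0,1)$.
Indeed, the states with each value of $\xi_k$ form a path by induction, and the only change of $\xi_k$ joins the last states of these two paths.

Consider the formula with the following clauses, where $\eta_i$ and $\zeta_i$ are auxiliary variables:
\begin{align*}
&\neg\xi_i\vee\eta_i,\qquad \neg\eta_i\vee\xi_i\vee\xi_{i-1} &&(2\le i\le k),\\
&\neg\eta_i\vee\xi_i\vee\zeta_{i-2} &&(3\le i\le k),\\
&\neg\zeta_i\vee\neg\xi_i &&(1\le i\le k-2),\\
&\neg\zeta_i\vee\zeta_{i-1} &&(2\le i\le k-2).
\end{align*}
Suppose that two solutions differ only in $\xi_i$, where $i\ge2$.
The one with $\xi_i=1$ shows that $\eta_i=1$.
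The other then shows that $\xi_{i-1}=1$ and, if $i\ge3$, that $\zeta_{i-2}=1$, which forces $\xi_1=\dots=\xi_{i-2}=0$.
Thus, the change obeys the rule of the puzzle.

Conversely, encode a state of the puzzle by the solution with $\eta_i=\xi_i$ and $\zeta_i=0$ for all $i$.
Then $\xi_1$ can be changed directly.
An allowed change of $\xi_i$ from $0$ to $1$, where $i\ge2$, is carried out by setting $\zeta_1,\dots,\zeta_{i-2},\eta_i,\xi_i$ to $1$ in this order and then resetting $\zeta_{i-2},\dots,\zeta_1$.
Hence, the encodings of the two end states are connected through solutions by single-variable changes, and at least $2^k-1$ changes are needed.

Every literal occurs at least once and at most three times.
Create an OR vertex for each clause, and an edge for each variable whose two ends stand for its two literals.
Make each end the root of a binary tree whose leaves are the clauses containing that literal; if there is just one such clause, the end is the clause vertex itself.
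The internal vertices of these trees are AND vertices, and the edges to their children are light.

In a legal orientation, declare a literal true if the edge of its variable points to it.
A light edge can leave an AND vertex only if the heavy edge enters it.
Therefore, each clause has a true literal, and a flip changes at most one variable of this solution.

Conversely, given a solution, direct each variable edge toward its true literal, the trees of true literals toward their leaves, and the other trees toward their roots.
This orientation is legal.
To follow a single-variable change between two solutions, reverse the tree of the old true literal from the leaves upward, then the variable edge, and then the other tree from the root downward.
Each reversal is a flip, because the clauses containing the old true literal are also satisfied by other variables.

Finally, number the edges in order of the subscript of the variable to which they belong.
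Each subscript has $O(1)$ edges, and the subscripts within a clause differ by at most two.
Thus, $w=O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Lemmas~\ref{lem:rings} and~\ref{lem:ordered} give an ordered constraint graph with $m=\Theta(k)$ edges and two connected orientations that require at least $2^k-1$ flips.
The constructions of Sections~\ref{sec:two} and~\ref{sec:three} turn it into yes-instances with $n=\Theta(k)$ agents.
By Lemmas~\ref{lem:minor}, \ref{lem:switch}, \ref{lem:two}, and~\ref{lem:three}, they require at least $(2^k-1)/m=2^{\Omega(n)}$ exchanges.
\end{proof}

\section{One Pendant Tree: Algorithm}

We finally show that Theorem~\ref{thm:two} needs two paths, attached at different vertices, unless $\mathsf{P}=\PSPACE$.

\begin{theorem}\label{thm:algo}
Suppose that $G$ is the union of a tree and a graph with at most $k$ vertices that share exactly one vertex.
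Then reachability can be decided in $n^{O(k)}$ time.
\end{theorem}

Let $T$ and $C$ be the vertex sets of the tree and the small graph, and let $r$ be their common vertex.
Such a decomposition can be found by exhaustive search in $n^{O(k)}$ time.
For an assignment $c$, let $H_c$ be the digraph on $N$ that has an arc $(i,i')$ whenever $i'$ accepts $c(i)$.

We begin with two simplifications, which are also used for trees in~\cite{Ito}.
First, we may replace $N_j$ by the component of $G[N_j]$ containing $a^{-1}(j)$; the answer is No if this component misses $b^{-1}(j)$.
Second, if $X$ is a proper stable set, then every assignment gives $X$ to $N_X$, and the instance splits into independent instances on $N_X$ and $N\setminus N_X$.
A nonempty set $X$ is stable exactly when no arc of $H_a$ leaves $a^{-1}(X)$, so a proper stable set can be found in polynomial time if one exists.

After fewer than $n$ splits, neither simplification applies, and every resulting instance has a connected graph.
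An instance that avoids $r$ lies within $T$ or within $C$, and we solve it by Theorem~\ref{thm:tree}(b) or by exhaustive search.
The instance containing $r$ has the same form as the original one.
Hence, we assume from now on that every $G[N_j]$ is connected and that there is no proper stable set.

The \emph{trace} of an assignment $c$ is its restriction to $C$.
A set $Z\subseteq T$ is \emph{$c$-closed} if no arc of $H_c$ goes from $Z$ to $T\setminus Z$.
Let $B(c)$ be the smallest $c$-closed set containing $r$, that is, the set of vertices reachable from $r$ in $H_c[T]$.

The $c$-closed sets are precisely the sets $N_X\cap T$ with $X\subseteq c(T)$ and $|N_X\cap T|=|X|$, because $c^{-1}(X)\subseteq N_X\cap T$ for every $X\subseteq c(T)$.
They therefore depend only on $c(T)=M\setminus c(C\setminus\{r\})$.
In particular, $B(c)$ depends only on the trace $\tau$ of $c$, and we also write $B(\tau)$.

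\begin{lemma}\label{lem:block}
If assignments $c$ and $c'$ agree outside $B(c)$, then $c'$ is reachable from $c$ by exchanges inside $B(c)$.
\end{lemma}
\begin{proof}
Only $r$ has neighbors both in and outside $T$.
Hence, for $i\in B(c)$, the set $N_{c(i)}\cap T$ induces a subtree.
This subtree lies in $B(c)$ and contains $i$ and all out-neighbors of $i$ in $H_c[T]$.
It follows that $B(c)$ induces a tree.

Suppose that the instance restricted to $B(c)$ has a proper stable set $X$.
Then $N_X\cap T=c^{-1}(X)$ is a $c$-closed proper subset of $B(c)$, and so it misses $r$.
For $j\in X$, the connected set $N_j$ meets $T$ and avoids $r$, and thus lies in $T$.
Therefore, $X$ is a proper stable set of the whole instance, a contradiction.
The lemma now follows from Theorem~\ref{thm:tree}(a).
\end{proof}

Let $\Gamma$ be the graph on all traces in which two traces are adjacent if they differ by an exchange inside $C$, or if they differ only at $r$.
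Every exchange either keeps the trace or changes it along an edge of $\Gamma$.
Let $\Gamma_a$ be the component containing the trace of $a$, and put $W=\bigcup_{\tau\in\Gamma_a}B(\tau)$.

\begin{lemma}\label{lem:lift}
Let $c$ be an assignment whose trace $\tau$ is in $\Gamma_a$.
\begin{enumerate}[(a)]
\item For every neighbor $\tau'$ of $\tau$, some assignment with trace $\tau'$ is reachable from $c$ by exchanges inside $C\cup B(\tau)$.
\item For every nonempty $Z\subseteq W\setminus\{r\}$, some assignment $c'$ with $B(c')\cap Z\ne\emptyset$ is reachable from $c$ by exchanges that involve no agent of $Z$.
\item The set $W$ is $c$-closed.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), only the case where $\tau$ and $\tau'$ differ just at $r$ needs an argument.
Let $c'$ be any assignment with trace $\tau'$.
The permutation $(c')^{-1}\circ c$ fixes $C\setminus\{r\}$ pointwise.
Its cycle through $r$ is thus a directed cycle of $H_c[T]$, and it lies in $B(c)$.
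Passing the items along this cycle alone gives an assignment with trace $\tau'$, which is reachable by Lemma~\ref{lem:block}.

For (b), use (a) to follow a path in $\Gamma_a$ toward a trace whose set $B$ meets $Z$, and stop at the first such trace.
Neither $C$ nor any earlier set $B$ meets $Z$.

For (c), the out-neighbors of $r$ in $H_c[T]$ lie in $B(c)\subseteq W$.
For $i\in W\setminus\{r\}$, apply (b) with $Z=\{i\}$.
Since $c'(i)=c(i)$, the out-neighbors of $i$ in $H_c[T]$ lie in $B(c')\subseteq W$.
\end{proof}

\begin{lemma}\label{lem:char}
The assignment $b$ is reachable from $a$ if and only if
\begin{enumerate}[(i)]
\item the trace of $b$ is in $\Gamma_a$, and
\item $a(T\setminus W)=b(T\setminus W)$, and the instance restricted to the forest $G[T\setminus W]$ is a yes-instance.
\end{enumerate}
\end{lemma}
\begin{proof}
Every assignment reachable from $a$ has its trace in $\Gamma_a$.
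By Lemma~\ref{lem:lift}(c), none of them allows an exchange between $W$ and $T\setminus W$.
Since $r\in W$, the agents of $T\setminus W$ exchange only among themselves.
Thus, both conditions are necessary.

Suppose that they hold.
First perform the exchanges given by (ii), and then reach the trace of $b$ by Lemma~\ref{lem:lift}(a).
The resulting assignment $c$ agrees with $b$ outside $W\setminus\{r\}$.
If $c\ne b$, let $Z\subseteq W\setminus\{r\}$ be the vertex set of a nontrivial cycle of $b^{-1}\circ c$, and go to an assignment $c'$ given by Lemma~\ref{lem:lift}(b).
Since $c'=c$ on $Z$, this cycle is a directed cycle of $H_{c'}[T]$.
It meets $B(c')$, and so it is contained in $B(c')$.

By Lemma~\ref{lem:block}, we can reach the assignment that agrees with $b$ on $Z$ and with $c'$ elsewhere.
Now undo the exchanges from $c$ to $c'$ in reverse order, which is possible because they involve no agent of $Z$.
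The result agrees with $b$ on $Z$ and with $c$ elsewhere.
Repeating this for the other cycles, we reach $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
There are at most $n^k$ maps from $C$ to $M$.
For each of them, a bipartite matching computation decides whether it is a trace and, if so, extends it to an assignment.
Hence, we can compute $\Gamma_a$ and $W$ in $n^{O(k)}$ time.
We then test the conditions of Lemma~\ref{lem:char}.
For (ii), we check that $a$ and $b$ give the same set of items to each component of the forest, and we apply Theorem~\ref{thm:tree}(b) to that component.
\end{proof}

\section{Concluding Remarks}

For fixed graphs with pendant paths, one cycle and two paths are enough for \PSPACE-completeness, while the problem is polynomial-time solvable with no cycle or with one path.
We do not claim that the other constants are optimal.
In particular, we leave open the complexity on paths with one or two extra edges, and the smallest graph that can replace $F$ in Theorem~\ref{thm:two}.
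It would also be interesting to know whether the running time in Theorem~\ref{thm:algo} can be improved to $f(k)\,n^{O(1)}$.

\end{document}
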